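# USING MAXIMUM LIKELIHOOD TO ESTIMATE MIXING DENSITIES

Claude

*Autonomous unpublished manuscript*

ABSTRACT: The maximum likelihood estimator of a mixing distribution is discrete. We show that in a mixture of exponentials, dividing its masses by the distances between its support points gives an estimator that is strongly consistent in $L_1$ for every mixing density. The durations may be exact or grouped into unit intervals. There is no tuning parameter, and no smoothness, support or moment condition. The same conclusion holds for mixtures of Poissons when the mixing distribution has bounded, unknown support. For mixtures of exponentials with an almost everywhere positive mixing density, we also find the asymptotic distance between support points. It does not depend on the density.

KEY WORDS: Mixing distributions; maximum likelihood; grouped durations; universal consistency.

## 1. Introduction

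Honoré (1989) described a tradeoff in the estimation of a mixing distribution $G$. Maximum likelihood is consistent in the sense of weak convergence whatever $G$ is, but it returns a discrete distribution rather than a density. Orthonormal polynomials recover the density, at the price of assumptions on $G$ and a choice of degree. This paper shows that for mixtures of exponentials the tradeoff disappears.

Let $\hat G_n$ be an unrestricted maximum likelihood estimator based on $n$ i.i.d. observations, with finite support points $\theta_1<\dots<\theta_k$ and masses $p_1,\dots,p_k$. Define

$$\hat g_n(\theta)=\frac{p_i+p_{i+1}}{2(\theta_{i+1}-\theta_i)}\qquad\text{for }\theta_i\le\theta<\theta_{i+1},\tag{1}$$

and $\hat g_n=0$ elsewhere. Our main result is that, with exact or grouped exponential durations, $\int|\hat g_n-g|\to0$ almost surely for *every* mixing density $g$. If $G$ also has a singular part, $\hat g_n$ converges in measure to the density of the absolutely continuous part on the set where that density is positive.

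Earlier estimators of mixing densities include those of Devroye (1989), Hengartner (1997), Roueff and Rydén (2005), Rebafka and Roueff (2015), and Kim and Sen (2026). They regularize through a bandwidth, a degree or a smoothness restriction. The estimator (1) uses only two adjacent masses, so its consistency depends on the fine structure of $\hat G_n$. Polyanskiy and Wu (2020) used complex analysis to bound the number of support points, mainly in normal mixtures; see also Han, Shen and Wu (2026). Han, Martínez León and Qian (2026) obtained local Hellinger bounds for normal and Poisson mixtures with arbitrary $G$, by perturbing $\hat G_n$ locally. We use a perturbation of that kind in Section 4. These results do not determine individual masses or spacings.

Applied to a Gaussian quadrature rule, (1) is known as Stieltjes imaging (Langhoff (1973), Reinhardt (2018)). Eichinger, Lukić and Simanek (2021) found the local structure of such rules for general measures with a determinate moment problem. We borrow their idea of magnifying a Stieltjes transform near a boundary point. Maximum likelihood has no orthogonality relations to start from. They are replaced here by the first-order conditions, together with the fact that sampling noise has no gaps in its spectrum.

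Section 2 gives a deterministic criterion for the convergence of (1). Section 3 applies it to mixtures of Poissons with bounded support, and Section 4 proves the main result. Section 5 finds the spacing of the support points. We do not obtain rates of convergence, and we do not treat normal mixtures or Poisson mixtures with unbounded support.

## 2. Stieltjes Transforms and Densities

The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. Convergence in measure refers to Lebesgue measure on bounded sets. For a finite measure $\mu$ on $\mathbb R$, let $\mu'$ be the density of its absolutely continuous part. Its Stieltjes transform $m(z)=\int(t-z)^{-1}d\mu(t)$ has a finite nontangential limit $m(x+i0)$ at almost every $x$, and $\operatorname{Im}m(x+i0)=\pi\mu'(x)$ almost everywhere.

A Pick function is an analytic function on the upper half-plane $\mathbb C_+$ with nonnegative imaginary part. We define it on the lower half-plane by reflection. Pick functions form a normal family if $\infty$ is allowed as a limit, and convergence to a finite limit implies vague convergence of the representing measures. A Pick function $h\not\equiv0$ has no zeros in $\mathbb C_+$. If it continues meromorphically across $\mathbb R$, its real zeros are simple. If $|h(i)|=1$, then $|h|$ and $1/|h|$ are at most $C/|\operatorname{Im}z|$ on bounded sets.

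We use the two-constants theorem, the extended maximum principle (see Ransford (1995)), and three further facts.

**(A)** If $F$ is analytic on $|z|\le R$ and $|F|\le B/|\operatorname{Im}z|^2$ on $|z|=R$, then $|F|\le C_RB$ on $|z|\le R/2$. This is the maximum principle for $(z^2-R^2)^2F(z)$.

**(B)** A sequence of subharmonic functions $u_n$ on a domain, locally uniformly bounded above, has a subsequence that either tends to $u\equiv-\infty$ locally uniformly or converges in $L^1_{loc}$ to a subharmonic $u$. In both cases $\limsup_n\sup_Ku_n\le\sup_Ku$ for compact $K$ (Hörmander (1983), Theorem 4.1.9). Limits of subharmonic functions are always meant in this sense.

**(C)** (Hopf's lemma.) Let $S\ge0$ be superharmonic on $\{|s|<\rho,\ \operatorname{Re}s>0\}$, with mean $\bar S$ over the disc $|s-\rho/2|<\rho/4$. Then $S(s)\ge c_0\bar S\operatorname{Re}s/\rho$ for $|s|<\rho/2$, where $c_0>0$ is absolute.

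*A factorization.* Let $\mu_n$ be finitely supported, with transform $m_n$. Let $Q$ be entire and real on $\mathbb R$. Suppose that $Q$ vanishes on the support of $\mu_n$, and is nonnegative and bounded on the support of $\mu$. Then

$$Q\,(m_n-m)=F\,h,\tag{2}$$

where $F$ is entire and real on $\mathbb R$, and $h$ is a Pick function with $|h(i)|=1$. This is a variant of the factorization of Dijksma, Langer, Luger and Shondin (2000).

To prove it, write the left side as $A-m_\sigma$, where $m_\sigma$ is the transform of $\sigma=Q\mu$, and

$$A(z)=\int\frac{Q(z)-Q(t)}{t-z}\,d(\mu_n-\mu)(t)$$

is entire. If $\sigma=0$, take $h=1$. If $\sigma$ has finitely many atoms $t_1<\dots<t_l$, then $A-m_\sigma$ has a zero $s_j$ in each interval $(t_j,t_{j+1})$. By interlacing, $-\prod(z-s_j)/\prod(z-t_j)$ is a Pick function. Normalize it to obtain $h$; the quotient $F$ is then entire. For general $\sigma$, approximate weakly by finitely supported measures. The resulting quotients are $O(|\operatorname{Im}z|^{-2})$ on bounded sets, hence locally bounded by (A). A subsequential limit gives (2).

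*A growth bound.* Let $F\not\equiv0$ be analytic on a disc with real center. Suppose that its supremum modulus is at most $e^\kappa$ times that on the concentric disc of half the radius. Given $\eta>0$, for all real $x$ in the smaller disc outside a set of measure $\eta$, we have $F(x)\ne0$ and

$$|F(x+w)/F(x)|\le\exp\big(C\kappa|w|+C\kappa^2|w|^2\big),\qquad|w|\le c.\tag{3}$$

The constants depend only on $\eta$ and the disc.

Indeed, by Jensen's formula and Harnack's inequality, $F=e^H\prod_{j\le d}(z-z_j)$ on an intermediate disc, with $d\le C\kappa$ and $|H'|\le C\kappa$. Since $|1+\zeta|\le\exp(\operatorname{Re}\zeta+|\zeta|^2/2)$, it suffices to have

$$\Big|\sum_j(x-z_j)^{-1}\Big|\le Cd,\qquad\sum_j|x-z_j|^{-2}\le Cd^2.$$

The first bound holds outside a set of measure $\eta/2$ by the weak-type inequality for Stieltjes transforms (Loomis (1946)), applied separately to the zeros in each half-plane. For the second, apply the Hardy–Littlewood maximal inequality to the counting measure of the points $\operatorname{Re}z_j$. Outside a set of measure $\eta/2$, the $j$th nearest of these points is at distance at least $cj/d$ from $x$.

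*The criterion.* Let $N=N_n\to\infty$, and let $D$ be a disc with real center. Assume that $Q_n(m_n-m)=F_nh_n$ as in (2), and that:

1. $|m_n-m|\le e^{-cN}$ on some fixed disc in $\mathbb C_+$;
2. every atom of $\mu_n$ in $D$ is a multiple zero of $Q_n$, and $N^{-1}\log|Q_n|$ has a limit on $D$ other than $-\infty$;
3. $N^{-1}\log|F_n|$ converges on $D$ to a finite constant.

The function $E_n=(m_n+i)^{-1}-(m+i)^{-1}$ satisfies $|E_n|\le\min(1,|m_n-m|)$ on $\mathbb C_+$. By the first assumption and the two-constants theorem, there is $b_0>0$ such that

$$|E_n(x+iy)|\le e^{-b_0Ny}\tag{4}$$

for real $x\in D$ and $0<y\le c$.

On smaller discs, (3) applies to $Q_n$ with $\kappa=O(N)$ and to $F_n$ with $\kappa=o(N)$. By the theorems of Egorov and Lusin, all but an arbitrarily small part of $D\cap\{\mu'>0\}$ is covered by a compact subset on which $m(x+i0)$ is continuous and is approached uniformly in nontangential regions. Take any sequence $x_n$ in this subset that avoids the exceptional sets of (3). Along a subsequence, $x_n\to x$ and

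$$\frac{F_n(x_n+z/N)}{F_n(x_n)}\to1,\qquad\frac{Q_n(x_n+z/N)}{Q_n(x_n)}\to Q_*(z)$$

locally uniformly on $\mathbb C$, with $Q_*(0)=1$. On $\mathbb C_+$ we may also assume that

$$m(x_n+z/N)\to\beta=m(x+i0),\qquad m_n(x_n+z/N)\to m_*(z).$$

By (4), $m_*(iy)=\beta+O(e^{-b_0y})$ as $y\to\infty$. Hence $m_*$ is finite and maps $\mathbb C_+$ into itself.

Now $m_n(x_n+z/N)$ is the transform of the measure obtained from $\mu_n$ by multiplying all masses, and all displacements from $x_n$, by $N$. Its atoms are zeros of $Q_n(x_n+z/N)$. The measure representing $m_*$ is therefore carried by the zeros of $Q_*$. Thus $m_*$ is meromorphic on $\mathbb C$ and real on $\mathbb R$, and in particular $m_*\not\equiv\beta$.

Passing to the limit in (2) shows that one of $\pm Q_*(m_*-\beta)$ is a Pick function. It is not identically zero, so $m_*$ never takes the value $\beta$ in $\mathbb C_+$. It follows that $\Theta=(m_*-\beta)/(m_*-\bar\beta)$ is entire and has no zeros. Its modulus is one on $\mathbb R$ and less than one on $\mathbb C_+$. An entire Pick function that is real on $\mathbb R$ is linear, so $\Theta=e^{i(bz+\gamma)}$ with $b>0$ and $\gamma$ real. Therefore

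$$m_*=\beta+\frac{2\pi i\,\mu'(x)\,\Theta}{1-\Theta},\qquad b\ge b_0.\tag{5}$$

The measure representing $m_*$ is a lattice with spacing $2\pi/b$ and equal masses $2\pi\mu'(x)/b$.

It remains to exclude split atoms and extra atoms of small mass. The real zeros of $Q_*(m_*-\beta)$ are simple. So the real zeros of $Q_*$ have order at most two on the lattice and at most one elsewhere. Every atom is a multiple zero of $Q_n$. By Hurwitz's theorem and vague convergence, in any bounded interval there is eventually exactly one rescaled atom near each lattice point, and there are no others. The origin is not a lattice point, because $Q_*(0)=1$.

Since the sequence $x_n$ was arbitrary and the discarded sets have arbitrarily small measure, we obtain:

LEMMA. *Under assumptions 1–3, the following holds in measure on $D\cap\{\mu'>0\}$. The point $x$ lies between two consecutive atoms of $\mu_n$, the distance between them tends to zero, and the mass of either one divided by that distance tends to $\mu'(x)$.*

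The conclusion is preserved by a smooth increasing change of variable with positive derivative, and by multiplying both measures by a positive continuous function. Note also that $\int\hat g_n\le1$. So if $g$ is a probability density and $\hat g_n\to g$ in measure on $\{g>0\}$, dominated convergence gives

$$\int|\hat g_n-g|\le2\int(g-\hat g_n)_+\to0.\tag{6}$$

## 3. Mixtures of Poissons

Let $\pi_j=P(X=j)=\int e^{-\theta}\theta^j/j!\,dG(\theta)$, where $G$ is supported in $[0,M]$ and $M\ge1$. Assume that $G$ has a nonzero absolutely continuous part. The likelihood is maximized over all distributions on $[0,\infty)$, and $\hat\pi_j$ denotes the fitted probability. Put $N=\log n/\log\log n$, $\mu=e^{-\theta}G$ and $\mu_n=e^{-\theta}\hat G_n$. As in Honoré (1989), we use the fact that the $j$th moment of $\mu$ is $j!\pi_j$.

Since $P(X\ge j)\le M^j/j!$, the Borel–Cantelli lemma gives $X_{\max}\le(1+o(1))N$ almost surely. There are at most $(n+1)^{2N+1}$ possible empirical distributions $P_n$ on $[0,2N]$. Each has probability at most $e^{-n\,\mathrm{KL}(P_n\|P)}$. Hence, almost surely, $\mathrm{KL}(P_n\|P)\le(\log n)^3/n$ for large $n$. The fitted distribution is at least as close to $P_n$ in this divergence, which dominates squared Hellinger distance. So

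$$\sup_j\big|\sqrt{\hat\pi_j}-\sqrt{\pi_j}\big|\le n^{-1/2+o(1)}.$$

Fix $\delta\in(0,1)$ and let $J=\lfloor(1-\delta)N\rfloor$. Since $J!=n^{1-\delta+o(1)}$, the moments of $\mu_n$ and $\mu$ up to order $J$ differ by at most $n^{-\delta/2+o(1)}$. Use the identity

$$\frac1{\theta-z}=-\sum_{j<J}\frac{\theta^j}{z^{j+1}}+\frac{(\theta/z)^J}{\theta-z}.$$

For each fixed $R>M$ it gives, for large $n$ and locally uniformly in $R$,

$$|m_n(z)-m(z)|\le C(M/R)^J/|\operatorname{Im}z|,\qquad|z|=R.\tag{7}$$

This verifies assumption 1.

By the first-order conditions, the support points are zeros of $e^\theta$ minus a polynomial of degree $X_{\max}$, and the positive ones are multiple zeros. Rolle's theorem gives $2k\le X_{\max}+2$ (Simar (1976)). Take

$$Q_n(z)=\prod_{i=1}^k\Big(\frac{z-\theta_i}{1+\theta_i}\Big)^2.$$

Then $|Q_n(z)|\le(1+|z|)^{2k}$ and $|Q_n(i)|\ge2^{-k}$. So every subsequence has a further subsequence along which assumption 2 holds on every disc.

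By (2), (7) and (A), the functions $N^{-1}\log|F_n|$ are locally bounded above, and any limit $\varphi$ satisfies $\varphi\le\log(2M)+\delta\log R$ on $|z|<R/2$. Since $\delta$ and $R$ are arbitrary, $\varphi\le\log(2M)$ on $\mathbb C$.

For a lower bound, take imaginary parts of the boundary values in (2). This gives

$$\int Q_n\mu'\,dx\le C\sup_{[0,M]}|F_n|.$$

Choose a set $E$ of positive measure on which $\mu'\ge c$. The integral $\int_E\log(|x-\theta|/(1+\theta))\,dx$ is bounded below uniformly in $\theta\ge0$. By Jensen's inequality, the left side is therefore at least $e^{-CN}$, and $\varphi\not\equiv-\infty$. A subharmonic function bounded above on $\mathbb C$ is constant, so assumption 3 holds. The Lemma and (6) now give:

THEOREM 1. *In a mixture of Poissons, suppose that $G$ has bounded support, and let $g$ be the density of its absolutely continuous part. With probability one, $\hat g_n\to g$ in measure on $\{g>0\}$. If $G$ is absolutely continuous, then $\int|\hat g_n-g|\to0$ almost surely.*

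## 4. Mixtures of Exponentials

Let $P(T>x)=\int e^{-\theta x}dG(\theta)$, where $G$ is any distribution on $(0,\infty)$ with a nonzero absolutely continuous part. Two sampling schemes are treated together.

- With *exact* durations, $X=T$, $r(\theta)=\theta$, and $\lambda$ is Lebesgue measure on $(0,\infty)$.
- With *grouped* durations, $X=\lfloor T\rfloor$, $r(\theta)=1-e^{-\theta}$, and $\lambda$ is counting measure on $\{0,1,\dots\}$. The maximization then allows $\theta=\infty$, which puts all its mass on $X=0$.

For a signed measure $\sigma$, write $f_\sigma(x)=\int r(\theta)e^{-\theta x}d\sigma(\theta)$. The law $P$ of $X$ has $\lambda$-density $f=f_G$. Let $P_n$ be the empirical measure, and put

$$\hat f=f_{\hat G_n},\qquad\nu=\hat G_n-G,\qquad N=\log n,\qquad\varepsilon=N^3/\sqrt n.$$

Let $a\ge0$ be the lower endpoint of the support of $G$, with $1/a=\infty$ if $a=0$. The probabilities $\pi_j=P([j,j+1))$ are log-convex in $j$, and

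$$c\pi_j\le\pi_{j+1},\qquad\pi_j\le e^{-aj},\qquad\pi_j=e^{-aj+o(j)},\qquad f(x)=e^{-ax+o(x)}.$$

Statements about the sample below hold almost surely for all large $n$. In particular $\hat f>0$ everywhere. Also, by Bernstein's inequality on a grid of quantiles, all intervals $I$ satisfy

$$|P_n(I)-P(I)|\le C\sqrt{NP(I)/n}+CN/n.\tag{8}$$

Define the signed measure $q=\lambda-P_n/\hat f$, and set

$$U(z)=\int e^{-zx}dq(x),\qquad Q(z)=r(z)U(z)=1-r(z)\int\frac{e^{-zx}}{\hat f(x)}\,dP_n(x).$$

A maximizer exists and has finite support. The first-order conditions say that $Q\ge0$ on the parameter set and $Q=0$ on the support of $\hat G_n$ (Jewell (1982), Lindsay (1983)). Write $\bar x=\lambda([0,x])$. Evaluating $Q$ at the point where $r(\theta)=1/\bar x$ gives

$$\int_{[0,x]}dP_n/\hat f\le e\bar x.\tag{9}$$

### The accuracy of the fit

Since no tail condition is assumed, we discount extreme values of $\theta$ with the weight

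$$\chi=\big(1+n^{-3}r+n^{-3}/r\big)^{-1}.$$

We will show that, for all $j\ge0$,

$$\int\chi Q\,dG\le\varepsilon^2,\qquad\int_{[j,j+1)\setminus(0,1/n)}|f_\nu|\,d\lambda\le\varepsilon\sqrt{\pi_j}+\varepsilon^2.\tag{10}$$

Call a sample point $x$ *extreme* if $0<x<n^{-5}$ or $x>n^5$. Call any other point *heavy* if $\bar xf(x)\ge N^3/n$, and *light* otherwise. The light points have $P$-measure at most $CN^4/n$. By Bernstein's inequality, the same is true of their $P_n$-measure.

Let $x$ be heavy and let $I=[x,x+x/N]$. If $x>0$, then $f(x)\ge n^{-7}$ and $f(x/2)\le2n^5$, so log-convexity gives $f\ge cf(x)$ on $I$. This is trivial if $x=0$. By (8), $P_n(I)\ge c\bar xf(x)/N$. By (9), $P_n(I)\le2e\bar x\hat f(x)$. Thus

$$f\le K\hat f\quad\text{at heavy points},\qquad K=CN.$$

Put $\tilde f=\max(\hat f,f/K)$ and $d=f_{\chi\nu}$. Then $\tilde f$ is decreasing, $-K\le f_\nu/\tilde f\le1$, and $-f\le d\le\hat f$.

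For a signed measure $\sigma$, the function $f_{r\sigma}$ equals $-f_\sigma'$ in the exact case and $f_\sigma(x)-f_\sigma(x+1)$ in the grouped case. In both cases, $\int_{[x,\infty)}f_\sigma f_{r\sigma}\,d\lambda\ge f_\sigma(x)^2/2$ at every sample point $x$. Since $1/\tilde f$ is increasing, it is a mixture of indicators of half-lines. Hence $\int f_\sigma f_{r\sigma}/\tilde f\,d\lambda\ge0$ whenever this integral converges absolutely.

Apply this to $\sigma=\chi\nu$ and to $\sigma=\chi\nu/r$, for which all the functions involved are bounded by $n^3(f+\hat f)$. Since $f_\nu=d+n^{-3}f_{r\chi\nu}+n^{-3}f_{\chi\nu/r}$, we get

$$\int\frac{f_\nu d}{\tilde f}\,d\lambda\ge\int\frac{d^2}{\tilde f}\,d\lambda.$$

The first-order conditions give $\int\chi Q\,dG=-\int\chi Q\,d\nu=-\int d(x)\,dq(x)$. With $\psi=d/\hat f$, it follows that

$$\int\chi Q\,dG+\int\frac{d^2}{\tilde f}\,d\lambda\le\int\psi\,dP_n-\int\Big(1-\frac{f_\nu}{\tilde f}\Big)d(x)\,d\lambda(x).\tag{11}$$

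The light points contribute at most $CN^5/n$ to the right side, because $\psi\le1$ and $d\ge-f$. The extreme points contribute at most $CN/n^2$. To see this, use $|d(x)|\le n^3\min(1,x^{-2})$ and apply (9) to $(0,n^{-5})$ and to dyadic intervals beyond $n^5$. The heavy set $H$ contributes exactly $\int_H\psi\,d(P_n-P)$.

To control this last term, let $\sigma$ be any subprobability measure. On a dyadic interval $[x,2x]$ with $x\ge n^{-5}$, the function $f_\sigma$ extends analytically to the disc with center $3x/2$ and radius $x$, where it is bounded by $2n^5$. It is thus determined on the interval to within $n^{-20}$ by $O(N)$ Taylor coefficients, each specified by $O(N)$ bits. We need $O(N)$ such intervals, together with the point $0$ in the grouped case.

Since $\hat f\ge n^{-8}$ on $H$, the possible functions $\psi1_H$ have an $n^{-2}$-net in the uniform norm with at most $e^{CN^3}$ members. They take values in $[-K,1]$. Use $e^t\le1+t+t^2$ for $t\le1$, Markov's inequality and a union bound. Except with probability $e^{CN^3-N^4}$, every one of these functions satisfies

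$$\int_H\psi\,d(P_n-P)\le\frac1{2K}\int_H\psi^2dP+\frac{CN^5}n.$$

The first term on the right is at most $\frac12\int d^2/\tilde f\,d\lambda$. So both integrals on the left of (11) are $O(N^5/n)$. Finally, $|f_\nu-d|\le C/n$ outside $(0,1/n)$, and $\tilde f\le f+|f_\nu|$. The Cauchy–Schwarz inequality gives (10).

### Bounds on two transforms

For every interval $I\subset[j,j+1)$,

$$|q(I)|\le C(j+1)\,\varepsilon/\sqrt{\pi_j}.\tag{12}$$

Indeed, if $\pi_{j+1}\ge16\varepsilon^2$, then (10) shows that the monotone function $1/\hat f$ is at most $C/\pi_j$ on $I$. Integrate $q=(\hat f\lambda-P_n)/\hat f$ by parts, using (8) and (10), and use (9) on $(0,1/n)$. If $\pi_{j+1}<16\varepsilon^2$, then (9) alone suffices.

Write $y=\operatorname{Re}z-a/2$ and $\Pi=\{y>0\}$. By (12) and integration by parts, for each $\delta>0$,

$$|U(z)|\le C_\delta\,\varepsilon(1+|z|)\qquad\text{when }y\ge\delta.\tag{13}$$

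Let $\mu$ and $\mu_n$ be the images of $r(\theta)e^{-\theta}G$ and $r(\theta)e^{-\theta}\hat G_n$ under $\theta\mapsto r(\theta)$. Since $r(\theta)-r(z)=r'(z)r(\theta-z)$,

$$\Delta(z):=r'(z)\,(m_n-m)(r(z))=\int\frac{r(\theta)e^{-\theta}}{r(\theta-z)}\,d\nu(\theta).$$

This function is analytic, and locally bounded uniformly in $n$, on a domain $\Omega$. In the exact case $\Omega=\mathbb C\setminus[0,\infty)$. In the grouped case, the translates of $[0,\infty)$ by multiples of $2\pi i$ are also removed.

Let $J=\lfloor N/a\rfloor$, with $J=\infty$ if $a=0$, and put

$$V(z)=\int_{[0,J)}e^{zx}f_\nu(x+1)\,d\lambda(x).$$

By (10), $|V|\le n^{-1/2+o(1)}$ uniformly on $\{y\le-\delta\}$. If $a=0$, then $V=\Delta$ there. If $a>0$, then

$$\Delta(z)-V(z)=\int\frac{r(\theta)e^{-\theta}e^{-(\theta-z)J}}{r(\theta-z)}\,d\nu(\theta),$$

and $(f+\hat f)(J+1)\le n^{-1+o(1)}$ by (10). So for $a>0$, locally uniformly on $\Omega$,

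$$|\Delta-V|\le n^{-1/2+y/a+o(1)},\qquad|V|\le n^{-1/2+y_+/a+o(1)}.\tag{14}$$

In either case, assumption 1 of the Lemma holds near the point $r(-1+i\pi/2)\in\mathbb C_+$.

### The noise has no gaps

Fix $\tau\in(0,1/a)$, and choose $\tau'\in(\tau,1/a)$ depending only on $\tau$ and $a$. Let $W=[\tau N/2,\tau'N]$ and $z_0=a/2+i\pi/2$. Define

$$Z(\xi)=\sqrt n\operatorname{Re}\int_We^{z_0x}e^{-(x-\xi)^2/4N}\,d(P_n-P)(x),\qquad\xi_l=4\lfloor\tau N/4\rfloor+4l.$$

We claim that if $0<\kappa<(1-a\tau')/2$ and $L>2/\kappa$ is an integer, then almost surely, for large $n$,

$$\max_{1\le l\le L}|Z(\xi_l)|>n^{-\kappa}.\tag{15}$$

For $\alpha\in\mathbb R^L$, write $\sum_l\alpha_lZ(\xi_l)=\sqrt n\int\psi_\alpha\,d(P_n-P)$. Consider the matrix with entries $e^{-(\xi_j+t-\xi_l)^2/4N}$, where $0\le t\le1/2$. At $t=0$, Vandermonde's formula gives its determinant as $\prod_{j<l}(1-e^{-8(l-j)/N})$. Changing $t$ multiplies rows and columns by factors $1+o(1)$. So the inverse matrix has norm $N^{O(1)}$.

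At the points $x=\xi_j+t$ we have $\cos(\pi x/2)\ge2^{-1/2}$ and $e^{ax}f(x)=n^{o(1)}$. Since $\psi_\alpha$ vanishes off $W$ and $P(W)\to0$, it follows that

$$\operatorname{Var}\psi_\alpha(X)\ge n^{-o(1)}|\alpha|^2.$$

For $|\alpha|\le n^\kappa$ we also have $\sup|\psi_\alpha|=o(\sqrt n)$. By symmetrization, the characteristic function $\Phi$ of $Z=(Z(\xi_l))_{l\le L}$ satisfies $|\Phi(\alpha)|\le\exp(-n^{-o(1)}|\alpha|^2)$ in this range. Esseen's inequality (Tao and Vu (2006), Lemma 7.17) gives

$$\Pr\big(\|Z\|_\infty\le n^{-\kappa}\big)\le Cn^{-\kappa L}\int_{|\alpha|\le n^\kappa}|\Phi(\alpha)|\,d\alpha\le n^{-\kappa L+o(1)}.$$

This is summable, which proves (15).

From now on, fix a sample path on which all the preceding bounds hold, including (15) for all admissible rational $\tau$ and $\kappa$.

### Verification of the criterion

In both sampling schemes, $Q$ is an entire function of $r(z)$. So (2) applies and gives

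$$r(z)U(z)\Delta(z)/r'(z)=F_n(r(z))\,h_n(r(z)).$$

By (13) and (A), the functions $F_n$ are locally bounded on $r(\Pi)$, uniformly in $n$. Any subsequence therefore has a further subsequence along which

$$\frac{\log|\sqrt n\,U|}N\to u\ \text{ on }\Pi,\qquad\frac{\log|\sqrt n\,\Delta|}N\to v\ \text{ on }\Omega,\qquad\frac{\log|nF_n\circ r|}N\to\varphi\ \text{ on }\Pi.$$

Here $u\le0$, $v\le1/2$ and $\varphi\le1$, and $\varphi=u+v$ on $\Pi\cap\Omega$. Also $v\le0$ where $y<0$. By the two-constants theorem, $v\le Cy_+$ near each point of $\Omega\cap\partial\Pi$. These points make up all but countably many points of $\partial\Pi$, so the extended maximum principle gives $\varphi\le0$.

We will show that $\varphi\equiv0$. Suppose not. As $z\to z_0$ within $\Pi$, define

$$d_1=\limsup\frac{v(z)}y,\qquad d_2=\liminf\frac{-u(z)}y.$$

We establish three inequalities for these numbers.

First, $d_2>0$. By (10) and Markov's inequality, $|U|\le C\varepsilon^2$ on a subset, of measure at least $c$, of a fixed small compact interval in $(a,\infty)$. The two-constants theorem on a half-disc in $\Pi$ gives $u\not\equiv0$. Hence $u<0$ throughout $\Pi$, and (C) applies.

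Second, $d_1<1/a$. For $a=0$ this follows from $v\le Cy$. For $a>0$, (14) shows that the superharmonic function $y/a-v$ is nonnegative on the half-strip $\{y>0,\ |\operatorname{Im}z-\pi/2|<1\}$. It is not identically zero, because $v\le1/2$. Again (C) applies.

Third, $d_1<d_2$. We may assume that both are finite. By (C), there is $c_1>0$ such that $\varphi\le-c_1y$ near $z_0$. Given $\eta>0$, the superharmonic functions

$$S_1=(d_1+\eta)y-v,\qquad S_2=-u-(d_2-\eta)y$$

are nonnegative on a small half-disc of radius $\rho$ about $z_0$, and $\liminf S_i/y=\eta$. By (C), their means satisfy $\bar S_i\le\eta\rho/c_0$. On the other hand, $S_1+S_2\ge(c_1+d_1-d_2)y$. Thus $c_1+d_1-d_2\le4\eta/c_0$, and we let $\eta\to0$.

Consequently there are numbers $0<\tau_1<\tau<\tau_2<1/a$, with $\tau$ rational, and a number $\rho\in(0,1)$ with the following property. Writing $z=z_0+s$ and $s=y+it$,

$$v\le\tau_1y_+\quad(|y|,|t|\le\rho),\qquad u\le-\tau_2y\quad(0<y\le\rho,\ |t|\le\rho).\tag{16}$$

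We now contradict (15). The noise splits into a fitted part and a residual part:

$$P_n-P=f_\nu\lambda-\hat fq.$$

We show that (16) makes both contributions to $Z(\xi)$ small when $\xi=\tau N+O(1)$. The tool is the identity

$$e^{-(x-\xi)^2/4N}=\sqrt{N/\pi}\int_{\mathbb R}e^{Ns^2\pm s(x-\xi)}\,dt,\tag{17}$$

valid on every vertical line. Choose $y_0>0$ small, and then $\delta>0$ small relative to $y_0$. Call a term *negligible* if it is $O(n^{-1/2-c})$ for some $c>0$. The exponents below do not depend on the $O(1)$ term in $\xi$.

*The fitted part.* By (10) and the Gaussian factor, replacing $W$ by $[1,J+1)$ changes the integral by a negligible amount. By (17), the new integral is

$$\sqrt{N/\pi}\int e^{Ns^2-s\xi}\,e^zV(z)\,dt\qquad\text{on the line }y=-y_0.$$

The part with $|t|>\rho$ is negligible, since $y_0^2+\tau y_0-\rho^2<0$. On the remaining segment, replace $V$ by $\Delta$. There is no error if $a=0$. If $a>0$, the error is negligible by (14), since $y_0^2-(1/a-\tau)y_0<0$.

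Now deform the segment to the other three sides of the rectangle $|y|\le y_0$, $|t|\le\rho$. By (16) and (B), the integrand is at most $n^{-1/2+\omega+o(1)}$. Here $\omega=y_0^2+\tau y_0-\rho^2$ on the horizontal sides, and $\omega=y_0^2-(\tau-\tau_1)y_0$ on the side $y=y_0$. Both exponents are negative, so the fitted part is negligible.

*The residual part.* We may replace $z_0$ by $\bar z_0$, since only the real part is needed. Split $\hat f$ according to the value of $\theta$.

The values $\theta>a+\delta$ contribute at most $Ce^{-(a+\delta)x}$ to $\hat f(x)$ on $W$. The values $\theta<a-\delta$, which occur only if $a>0$, contribute at most $\hat f(J+1)e^{(a-\delta)(J+1-x)}$. Both contributions are monotone in $x$ and at most $n^{-c}e^{-ax}$ on $W$. By (12) and integration by parts, they give negligible terms.

It remains to bound, uniformly in $|\theta-a|\le\delta$,

$$\int_We^{-(z_0+\theta-a)x}\,e^{-(x-\xi)^2/4N}\,dq(x).$$

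By (12), extending the range to $[0,\infty)$ costs at most $n^{-1/2+o(1)}\sum_je^{2\delta j-(j-\xi)^2/4N}$, where the sum is over $j\ge0$ with $|j-\xi|\ge cN$. This is negligible for small $\delta$. By (17), the extended integral is

$$\sqrt{N/\pi}\int e^{Ns^2+s\xi}\,U(z_0+s+\theta-a)\,dt\qquad\text{on the line }y=y_0.$$

The part with $|t|>\rho$ is negligible by (13). The rest is negligible by (16) and (B), since $y_0^2+\tau y_0-\tau_2(y_0-\delta)<0$.

Thus $Z(\xi_l)=O(n^{-c})$ along our subsequence for every fixed $l$, with $c$ independent of $l$. This contradicts (15) for a small rational $\kappa<c$. Hence

$$\varphi\equiv0,\qquad u+v=0\ \text{ on }\Pi\cap\Omega.\tag{18}$$

In particular $u\not\equiv-\infty$. Each finite support point of $\hat G_n$ is an interior minimum of $Q$, and so a multiple zero. Assumptions 2 and 3 therefore hold, along the subsequence, on a small disc about $r(\theta)$ for every $\theta>a$. The Lemma applies there. The initial subsequence was arbitrary, so with (6) we reach the main result.

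THEOREM 2. *In a mixture of exponentials, observed exactly or grouped into unit intervals, let $G$ be any distribution on $(0,\infty)$, and let $g$ be the density of its absolutely continuous part. With probability one, $\hat g_n\to g$ in measure on $\{g>0\}$. If $G$ is absolutely continuous, then*

$$\int_0^\infty|\hat g_n(\theta)-g(\theta)|\,d\theta\to0\qquad\text{almost surely.}$$

In the absolutely continuous case $\int\hat g_n\to1$, so rescaling $\hat g_n$ gives a proper density with the same property.

## 5. The Spacing of the Support Points

Identity (18) also determines the distance between support points. Keep the setting and the subsequence of Section 4, and assume that $g>0$ almost everywhere on $(0,\infty)$. Then $a=0$. Let $\ell_n(\theta)$ be the distance between the support points on either side of $\theta$, with $\ell_n(\theta)=\infty$ if one of them is missing.

For exact durations, let $\Sigma$ be the open first quadrant and $\Lambda(z)=\log z$. For grouped durations, let $\Sigma=\{\operatorname{Re}z>0,\ 0<\operatorname{Im}z<2\pi\}$ and $\Lambda(z)=\log\tanh(z/4)$. In both cases $e^\Lambda$ maps $\Sigma$ conformally onto the first quadrant.

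By (18), $v=-u$ is harmonic on $\Sigma$, with values in $[0,1/2]$. It tends to $0$ on the vertical side. By (10) and the positivity of $g$, we have $|U|\le N\varepsilon^2$ on any compact interval in $(0,\infty)$, except on a set whose measure tends to zero. The two-constants theorem then shows that $u$ tends to $-1/2$ on the positive axis. In the grouped case, symmetry and periodicity give the same limit on the upper side of $\Sigma$. These boundary values determine $v$:

$$v=-u=\frac12-\frac{\operatorname{Im}\Lambda}\pi\qquad\text{on }\Sigma.$$

This identifies the best constant in (4). On a small upper half-disc about $r(\theta)$, the function $N^{-1}\log|E_n|$ is nonpositive. Its upper limit on the open arc is at most $-\pi^{-1}\operatorname{Im}\Lambda\circ r^{-1}$, which is harmonic in the half-disc and vanishes on the diameter. Near the center, the Poisson kernel of the arc is $O(\operatorname{Im}\zeta)$. By dominated convergence,

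$$N^{-1}\log|E_n(\zeta)|\le-\pi^{-1}\operatorname{Im}\Lambda(r^{-1}(\zeta))+o(1)\operatorname{Im}\zeta$$

near $r(\theta)$. So (4) holds near that point for every $b_0<\Lambda'(\theta)/(\pi r'(\theta))$. By (5), after returning to the variable $\theta$,

$$\frac1{N\ell_n(\theta)}\ge\frac{\Lambda'(\theta)}{2\pi^2}-o(1)\qquad\text{in measure.}\tag{19}$$

For the opposite inequality, count zeros. The zero-counting measure of $U$, divided by $N$, converges vaguely to $(2\pi)^{-1}$ times the Laplacian of $u$. Near the positive axis $u=-1/2+|\operatorname{Im}\Lambda|/\pi$, so this limit is the measure $\pi^{-2}\Lambda'(\theta)\,d\theta$ on the axis. Each support point accounts for at least two zeros. Hence, for every compact interval $I\subset(0,\infty)$,

$$\limsup_n\int_I\frac{d\theta}{N\ell_n(\theta)}\le\int_I\frac{\Lambda'(\theta)}{2\pi^2}\,d\theta.$$

Together with (19), this forces convergence in measure, and yields our last result.

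THEOREM 3. *In a mixture of exponentials, suppose that the absolutely continuous part of $G$ has a density that is positive almost everywhere on $(0,\infty)$. Then, with probability one, $\ell_n(\theta)\log n$ converges in measure to $2\pi^2\theta$ for exact durations, and to $4\pi^2\sinh(\theta/2)$ for durations grouped into unit intervals.*

Under this assumption, the first-order spacing of the estimated "types" reflects only the sample size and the sampling scheme. The information about the density is carried by their masses.

## References

Devroye, L. (1989): "Consistent Deconvolution in Density Estimation," *Canadian Journal of Statistics*, **17**, pp. 235–239.

Dijksma, A., H. Langer, A. Luger, and Yu. Shondin (2000): "A Factorization Result for Generalized Nevanlinna Functions of the Class $N_\kappa$," *Integral Equations and Operator Theory*, **36**, pp. 121–125.

Eichinger, B., M. Lukić, and B. Simanek (2021): "An Approach to Universality Using Weyl m-Functions." arXiv:2108.01629.

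Han, Y., U. Martínez León, and J. Qian (2026): "Local Statistical Adaptation of the Nonparametric Maximum Likelihood Estimator in Mixture Models." arXiv:2612.29396.

Han, Y., Y. Shen, and Y. Wu (2026): "Self-Regularization and Structural Adaptation of NPMLE for Gaussian Mixture Models in All Dimensions." arXiv:2610.40566.

Hengartner, N. W. (1997): "Adaptive Demixing in Poisson Mixture Models," *Annals of Statistics*, **25**, pp. 917–928.

Honoré, B. E. (1989): "Using Orthonormal Polynomials to Estimate Mixing Distributions." Manuscript, Northwestern University.

Hörmander, L. (1983): *The Analysis of Linear Partial Differential Operators I.* Berlin: Springer.

Jewell, N. P. (1982): "Mixtures of Exponential Distributions," *Annals of Statistics*, **10**, pp. 479–484.

Kim, T., and B. Sen (2026): "Empirical Bayes Estimation and Inference via Smooth Nonparametric Maximum Likelihood." arXiv:2603.27843.

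Langhoff, P. W. (1973): "Stieltjes Imaging of Atomic and Molecular Photoabsorption Profiles," *Chemical Physics Letters*, **22**, pp. 60–64.

Lindsay, B. G. (1983): "The Geometry of Mixture Likelihoods: A General Theory," *Annals of Statistics*, **11**, pp. 86–94.

Loomis, L. H. (1946): "A Note on the Hilbert Transform," *Bulletin of the American Mathematical Society*, **52**, pp. 1082–1086.

Polyanskiy, Y., and Y. Wu (2020): "Self-Regularizing Property of Nonparametric Maximum Likelihood Estimator in Mixture Models." arXiv:2008.08244.

Ransford, T. (1995): *Potential Theory in the Complex Plane.* Cambridge: Cambridge University Press.

Rebafka, T., and F. Roueff (2015): "Nonparametric Estimation of the Mixing Density Using Polynomials," *Mathematical Methods of Statistics*, **24**, pp. 200–224.

Reinhardt, W. P. (2018): "Universality Properties of Gaussian Quadrature, the Derivative Rule, and a Novel Approach to Stieltjes Inversion." arXiv:1812.02196.

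Roueff, F., and T. Rydén (2005): "Nonparametric Estimation of Mixing Densities for Discrete Distributions," *Annals of Statistics*, **33**, pp. 2066–2108.

Simar, L. (1976): "Maximum Likelihood Estimation of a Compound Poisson Process," *Annals of Statistics*, **4**, pp. 1200–1209.

Tao, T., and V. Vu (2006): *Additive Combinatorics.* Cambridge: Cambridge University Press.
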